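\documentclass[11pt,letterpaper]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{algorithm}
\usepackage{hyperref}

\newcommand{\A}{\mathcal{A}}
\newcommand{\bx}{\mathbf{b}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A Short Proof for Online Ad Assignment\\ with an Ad Exchange}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A web publisher can give each ad impression to a contracted advertiser $a$, who pays only for the $n_a$ best impressions it receives, or sell it at an ad exchange of unlimited capacity.
Pages arrive online together with the values of their impressions, and no contracted advertiser may appear twice on a page.
Dvo\v{r}\'ak and Henzinger gave an algorithm for this problem with revenue at least $R_\alpha+\sum_a (1-(\frac{n_a}{n_a+1})^{n_a})R_a$, where $R_\alpha$ and $R_a$ are the revenues of an optimal assignment from the exchange and from advertiser $a$.
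We give a short proof of the same bound for the same algorithm.
It needs neither linear programs nor an estimate of how much the algorithm's exponentially weighted thresholds change in a step.
Instead we apply the analysis of the plain greedy rule to each of the capacities $1,\dots,n_a$ and add up the results in one telescoping sum.
\end{abstract}

\section{Introduction}

Display ads are sold through long-term contracts and through spot markets known as \emph{ad exchanges}.
A contract covers a limited number of impressions, while an exchange takes any number of them.
A publisher who uses both channels must therefore decide, for each page view and without knowing the future ones, which impressions are worth spending contracted capacity on.

Dvo\v{r}\'ak and Henzinger~\cite{DH} formalized this as the \emph{Online Ad Assignment Problem with Free Disposal and an Ad Exchange}.
We are given a finite set $A$ of contracted advertisers with integer capacities $n_a\ge 1$, and an exchange $\alpha$.
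Finitely many disjoint sets of impressions, called \emph{pages}, arrive one after another.
A page $S$ reveals weights $w_{i,a}\ge 0$ for all $i\in S$ and $a\in A\cup\{\alpha\}$, and each of its impressions must be assigned to a member of $A\cup\{\alpha\}$ before the next page is seen.
An assignment $\A$ is \emph{valid} if it gives every $a\in A$ at most one impression per page.
Its revenue $R_a(\A)$ from $a\in A$ is the sum of the $n_a$ largest weights assigned to $a$, and $R_\alpha(\A)$ is the sum of all weights assigned to $\alpha$.
Here and below, lists of weights are padded with zeros as needed.
The publisher wants to maximize $R(\A)=\sum_{a\in A\cup\{\alpha\}}R_a(\A)$ and is compared with an optimal valid offline assignment $OPT$.

Feldman et al.~\cite{FKMMP} introduced the free disposal model, with one impression per page and no exchange, and obtained a competitive ratio that tends to $1-1/e$ as the smallest capacity grows.
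The main theorem of~\cite{DH} (Theorem~3 there) treats the general problem and gives each advertiser its own factor: a deterministic online algorithm achieves
\[
  R(\A)\ \ge\ R_\alpha(OPT)+\sum_{a\in A}\Bigl(1-\Bigl(\frac{n_a}{n_a+1}\Bigr)^{n_a}\Bigr)R_a(OPT).
\]
We give a simpler, self-contained proof of this theorem.
The algorithm and the constants are unchanged, and capacities and page sizes are arbitrary.

\paragraph{Techniques}
The algorithm compares a new weight with a threshold $\beta_a$, an exponentially weighted mean of the $n_a$ largest weights that $a$ holds.
The proof in~\cite{DH} has three parts.
It sets up a primal and a dual LP for each advertiser and constructs dual solutions.
It bounds the change in $\beta_a$ when a weight is inserted into the sorted list, by a rearrangement argument from~\cite{FKMMP}.
Finally it uses this bound to compare, for each page, the growth of the dual objectives with the new weights minus the discarded ones.

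We avoid these steps by taking the mean \emph{last}.
The $j$-th largest weight held by $a$ is the threshold that the plain greedy rule would use if $a$ had capacity $j$.
For this single threshold there are two immediate bounds over the whole run, one for the algorithm and one for $OPT$.
Their weighted sum over $j$ telescopes, and this gives the theorem.
In particular we never compare two values of $\beta_a$, and the rank at which a new impression enters the list plays no role.

\paragraph{Further Related Work}
The closest idea appears in work of Patton~\cite{Patton} on divisible items and concave objectives $f$ with diminishing returns.
He obtains the ratio $1-1/e$ by running a continuous greedy algorithm on $U(x)=\frac{1}{e-1}\int_0^1 e^t\,t f(x/t)\,dt$.
In the free disposal model $tf(x/t)$ is the revenue with all capacities scaled by $t$.
Thus the exponential mixture of smaller capacities is already present in his work, and our telescoping sum can be read as a discrete counterpart of his balance inequality for $U$.
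His analysis uses Fenchel duality, and his theorem does not cover indivisible impressions with given finite capacities.

Devanur et al.~\cite{DHKMY} allow constraints on whole pages and simplify the primal-dual analysis of~\cite{FKMMP} by integrating over weight levels.
Niazadeh and Udwani~\cite{NU} present this approach for fractional allocations, with dual solutions obtained from the optimality conditions of convex programs.
We split by rank instead of by weight level and construct no dual solution.

Reducing the analysis to one inequality per advertiser without an LP is not new.
For example, Spaeh, Ene and Nguyen~\cite{SEN} do so for $k$-submodular objectives; they then prove their inequality with two potentials and a bound on the change of the thresholds.
Our two bounds for a fixed $j$ are those of the usual analysis of greedy allocation, see e.g.~\cite{LLN}.
The geometric multipliers that combine them also solve the recurrence in the analysis of the offline greedy algorithm by Nemhauser, Wolsey and Fisher~\cite{NWF}.

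\paragraph{Structure of the paper}
Section~\ref{sec:multislot} states the algorithm and contains the entire proof.
Section~\ref{sec:reserve} recalls how the results of~\cite{DH} for one slot per page, including the one on reserve prices, follow.

\section{The Multi-Slot Online Algorithm}\label{sec:multislot}

Let $e_n=(1+1/n)^n$. For $a\in A$ define
\begin{equation}\label{eq:beta}
  c_a=1-\frac{1}{e_{n_a}},
  \qquad
  \beta_a=\frac{1}{n_a(e_{n_a}-1)}\sum_{j=1}^{n_a}\Bigl(1+\frac1{n_a}\Bigr)^{j-1}u_j,
\end{equation}
where $u_j$ is the $j$-th largest weight assigned to $a$ so far.
For the exchange let $c_\alpha=1$ and $\beta_\alpha=0$.
Algorithm~\ref{alg:main} is Algorithm~4 of~\cite{DH}.

\begin{algorithm}[ht]
  \caption{}
  \label{alg:main}
  \smallskip
  Start with all $\beta_a$ equal to $0$. For each arriving page $S$:
  \begin{enumerate}
    \item For $i\in S$ and $a\in A\cup\{\alpha\}$, fix the \emph{score} $s(i,a)=c_a\cdot(w_{i,a}-\beta_a)$.
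    \item Assign $S$ by a valid map $\bx:S\to A\cup\{\alpha\}$ that maximizes $\sum_{i\in S}s(i,\bx(i))$, breaking ties arbitrarily.
    \item Recompute $\beta_a$ from~\eqref{eq:beta} for all $a\in A$.
  \end{enumerate}
\end{algorithm}

\begin{theorem}[Dvo\v{r}\'ak and Henzinger]\label{thm:main}
The assignment $\A$ of Algorithm~\ref{alg:main} and every optimal valid assignment $OPT$ satisfy
\[
  R(\A)\ \ge \sum_{a\in A\cup\{\alpha\}}c_a\cdot R_a(OPT).
\]
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $X_a$ and $Y_a$ be the sets of impressions that $\A$ and $OPT$, respectively, assign to $a$.
We may assume $|Y_a|\le n_a$ for all $a\in A$, because moving the unpaid impressions of $OPT$ to the exchange preserves validity and decreases no $R_a(OPT)$.
All scores below are the ones fixed in the run of the algorithm.

\begin{lemma}\label{lem:main}
For every $a\in A\cup\{\alpha\}$,
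\[
  \sum_{i\in X_a}s(i,a)-\sum_{i\in Y_a}s(i,a)\ \le\ R_a(\A)-c_a\cdot R_a(OPT).
\]
\end{lemma}

\begin{proof}
For $a=\alpha$ the scores are the weights and equality holds.
So let $a\in A$, and write $n=n_a$, $q=n/(n+1)$ and $p_j=q^{n-j}/(n+1)$.
Let $u_j(i)$ be the value of $u_j$ when the page of $i$ arrives.
By~\eqref{eq:beta}, the coefficient of $u_j$ in $c_a\beta_a$ is $q^{1-j}/(ne_n)=p_j$, and $\sum_{j=1}^n p_j=1-q^n=c_a$. Hence
\begin{equation}\label{eq:score}
  s(i,a)=\sum_{j=1}^n p_j\,\bigl(w_{i,a}-u_j(i)\bigr).
\end{equation}

Let $T_j$ be the sum of the $j$ largest weights that $a$ holds at the end of the run, so that $T_0=0$ and $T_n=R_a(\A)$.
Fix $j\in\{1,\dots,n\}$.
An impression $i\in X_a$ is the only one that $a$ receives from its page, so it raises the sum of the $j$ largest weights held by $a$ by $\max\{0,\,w_{i,a}-u_j(i)\}$.
These increases add up to $T_j$, and thus
\begin{equation}\label{eq:alg}
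  \sum_{i\in X_a}\bigl(w_{i,a}-u_j(i)\bigr)\ \le\ T_j .
\end{equation}
The $j$-th largest weight never decreases, so every $u_j(i)$ is at most the final value $T_j-T_{j-1}\ge 0$. As $|Y_a|\le n$, this gives
\begin{equation}\label{eq:opt}
  \sum_{i\in Y_a}\bigl(w_{i,a}-u_j(i)\bigr)\ \ge\ R_a(OPT)-n\,(T_j-T_{j-1}).
\end{equation}
Subtract~\eqref{eq:opt} from~\eqref{eq:alg}, multiply by $p_j$ and sum over $j$. By~\eqref{eq:score},
\begin{align*}
  \sum_{i\in X_a}s(i,a)-\sum_{i\in Y_a}s(i,a)
  &\le \sum_{j=1}^n p_j\bigl((n+1)T_j-nT_{j-1}\bigr)-c_aR_a(OPT)\\
  &= \sum_{j=1}^n \bigl(q^{n-j}T_j-q^{n-j+1}T_{j-1}\bigr)-c_aR_a(OPT)\\
  &= T_n-c_aR_a(OPT).\qedhere
\end{align*}
\end{proof}

Now sum Lemma~\ref{lem:main} over all $a\in A\cup\{\alpha\}$.
The left side becomes the total score of $\A$ minus the total score of $OPT$.
This is nonnegative, since on every page the choice of $OPT$ is one of the valid maps over which the algorithm maximizes.
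The right side becomes $R(\A)-\sum_a c_aR_a(OPT)$, and Theorem~\ref{thm:main} follows.\qed

\medskip
The proof also shows where the constants in~\eqref{eq:beta} come from.
The bounds \eqref{eq:alg} and~\eqref{eq:opt} do not depend on how the algorithm chooses its valid maps, so one may define scores by~\eqref{eq:score} with any multipliers $p_j\ge0$.
The expression $\sum_j p_j((n+1)T_j-nT_{j-1})$ reduces identically to $T_n$ exactly when $(n+1)p_n=1$ and $(n+1)p_j=np_{j+1}$ for $j<n$.
This recurrence yields both the exponential weights in $\beta_a$ and the factor $c_a=\sum_j p_j$.

\section{The 1-Slot Algorithms and Reserve Prices}\label{sec:reserve}

Suppose that every page consists of one impression.
Then Algorithm~\ref{alg:main} is Algorithm~3 of~\cite{DH}.
If moreover all $n_a$ equal $1$ and ties are resolved in favor of the exchange, it is their Algorithm~2, with $c_a=1/2$ for $a\in A$.
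So Theorems~1 and~2 of~\cite{DH} are special cases of Theorem~\ref{thm:main}.

For completeness we recall their argument for the case that $w_{i,\alpha}$ is not revealed and the publisher can only set a reserve price.
Assume that the exchange buys $i$ exactly when $w_{i,\alpha}$ is at least the reserve price, and then pays $w_{i,\alpha}$ whatever that price was.
This is property~$P$ of~\cite{DH}.
The publisher offers $i$ at the reserve price $\max\{0,\max_{a\in A}s(i,a)\}$, which can be computed without $w_{i,\alpha}$.
If $i$ is not sold, it goes to a contracted advertiser of highest score.

\begin{theorem}[Dvo\v{r}\'ak and Henzinger]\label{thm:reserve}
With one impression per page and an exchange that has property~$P$, this procedure earns at least $\sum_{a\in A\cup\{\alpha\}}c_a\cdot R_a(OPT)$.
\end{theorem}

\begin{proof}
Since $s(i,\alpha)=w_{i,\alpha}\ge0$, the impression is sold exactly when the exchange has a highest score.
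The procedure is therefore a run of Algorithm~\ref{alg:main} with ties resolved in favor of the exchange, and it collects the same revenue.
Theorem~\ref{thm:main} gives the bound.
\end{proof}

We do not address reserve prices for pages with several slots, a question raised in~\cite{DH}.

\end{document}
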